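# How Wrong Can a Pick Be? A Short Proof of What Agreement Statistics Guarantee About Decision Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator scores $K$ policies on each of many tasks, and the top-scored policy is used. Viola (2026) bounded the worst-case loss of this rule given one agreement statistic: a mean maximum rank violation (MMRV), or a Pearson, Kendall or Spearman correlation. We give a shorter, elementary proof of the whole theorem, with the same constants and every tightness claim. First, the threshold at which a Pearson correlation stops guaranteeing anything follows from Cauchy–Schwarz and one chord of a parabola. The argument also gives an explicit bound below one at every correlation above the threshold. Second, one lemma about averaged scores gives all the lower bounds for the Pearson correlation. Third, one triangular family of discordant pairs settles both rank coefficients.

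## 1 Introduction

In 1968, Paul Samuelson asked how far one member of a population of $k$ can lie from its mean. The answer is $\sqrt{k-1}$ standard deviations (Samuelson, 1968), and one use of Cauchy–Schwarz proves it. The same inequality limits how bad a top-scored policy can be. If that policy is worse than a group of its rivals, the error in its score must stand out from theirs.

Simulators and automatic judges are often validated by one measure of agreement with real outcomes, and then used to choose among policies. The main theorem of Viola (2026) says how much such choices can lose. Table 1 shows the extreme case: a correlation of $.707$, and a total loss on every task. With five policies, no higher correlation permits this.

| policy | outcomes on tasks 1, 2, 3 | scores on tasks 1, 2, 3 |
|---|---|---|
| A | 1, 1, 1 | .5, .5, .8 |
| B | 0, 0, 0 | .5, .5, .8 |
| each of C, D, E | 0, 0, 1 | 0, 0, .8 |

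*Table 1: **A correlation of $1/\sqrt2$ with regret one.** Ties go to the worse policy, so B is always picked. This is Viola's extremal mixture at $K=5$.*

We prove the theorem from the definitions. Three changes shorten the argument.

- **One inequality per task locates the threshold.** The original proof projects onto a cone, minimises a function with three branches for tasks of total loss, and reaches the other tasks by a continuity argument. Lemma 1 treats every task at once.
- **One lemma checks every Pearson example.** Replacing a block of outcomes by its mean gives scores whose correlation is known in closed form (Lemma 2). Nothing has to be optimised.
- **One count serves Kendall and Spearman.** Sorting the wrong picks by score exhibits a triangle of discordant pairs. Kendall's coefficient counts these pairs, and Spearman's adds up their rank distances (Lemma 3).

## 2 Setting

**Tables and decisions.** There are $K\ge2$ policies and $T\ge1$ tasks, with outcomes $p\in[0,1]^{K\times T}$ and scores $y\in\mathbb R^{K\times T}$. We suppress the task index and write $\mathbb E$ for the average over tasks. On each task, the *leader* $b$ is a policy of highest outcome. The *pick* $a$ is a policy of highest score, and the worst such policy if several tie. The *loss* is $\ell=p_b-p_a$, and the *regret* is $R=\mathbb E\,\ell$. Our upper bounds hold under any tie rule.

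**Statistics.** The Pearson, Kendall and Spearman coefficients are taken over all $N=KT$ cells. The word *correlation* alone means Pearson's. The MMRV of Li et al. (2024), with Viola's convention for ties, is
$$\mathrm{MMRV}=\frac1K\,\mathbb E\sum_i\ \max_{j:\,[y_i>y_j]\ne[p_i>p_j]}|p_i-p_j|,\tag{1}$$
where a maximum over no indices counts as $0$.

**Guarantees.** The *worst regret* under a condition is the supremum of $R$ over all $T$ and all tables that meet it. For $r\in[0,1)$, put $\rho=1-r^2$, and let $V_K(\rho)$ be the worst regret under a correlation of at least $r$. Put $s=\sqrt{K\rho/2}$ and
$$q(x)=x^2+\min\{1,2\rho\}\,x(1-x),\qquad B_K=\max\{x\in[0,1]:q(x)\le s^2\},\qquad \underline B_K=\frac{2s}{2r+s}.\tag{2}$$
The function $q$ is a weighted average of $x^2$ and $x$, so it is convex and strictly increasing on $[0,1]$. Solving $q(x)=s^2$ recovers Viola's formulas:
$$B_K=\min\Bigl\{1,\frac{s^2}{\rho+\sqrt{\rho^2+(1-2\rho)s^2}}\Bigr\}\ \text{ for }\rho\le\tfrac12,\qquad B_K=\min\{1,s^2\}\ \text{ for }\rho>\tfrac12 .$$
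Finally, with $m=\sqrt{2K-1}$ and $n=\sqrt{K-1}$, put
$$\rho_1=\frac{(m+n)^2}{2K^2},\qquad \lambda=\frac n{m+n}.\tag{3}$$

**From a correlation to errors.** Let $z$ be the least-squares affine fit of $p$ on $y$ over all cells. Let $e=p-z$, and let $d=\sum_ie_i^2$ be the squared error on a task. Write $\bar p_H$ for the mean outcome of a set $H$ of policies on that task. The upper bounds use only the following two facts about a correlation.

**Proposition 1.** *Let the correlation be at least $r\ge0$. For every real $c$,*
$$\mathbb E\,d\le\rho\;\mathbb E\sum_i(p_i-c)^2.\tag{4}$$
*On every task, and for every set $H$ of $k$ policies that contains the pick,*
$$\bar p_H-p_a\le\sqrt{(1-1/k)\,d}.\tag{5}$$
*In particular, $d\ge\ell^2/2$.*

Appendices A and B contain the proofs.

## 3 Why the guarantees hold

The result to be proved is Theorem 1 of Viola (2026).

**Theorem 1 (worst regret from one statistic).** *Let $K\ge2$.*

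*(i) Under $\mathrm{MMRV}\le v$, the worst regret equals $\min\{1,Kv\}$. If each task also has a unique top score, it equals $\min\{1,Kv/2\}$.*

*(ii) For $r\in[0,1)$, $V_K(\rho)\le B_K\le s$. We have $V_K(\rho)=B_K$ if $K=2$, or if $K=3$ and $\rho\le\frac14$. If $K\ge4$, then $V_K(\rho)\ge\min\{1,\underline B_K\}$, and $\underline B_K/B_K\to1$ as $r\to1$.*

*(iii) For $K\ge3$, the worst regret under a correlation of at least $r$ equals $1$ if and only if $r\le r_{\rm vac}(K):=\sqrt{1-\rho_1}$. Moreover, $\rho_1<(3+2\sqrt2)/(2K)<2.92/K$.*

*(iv) Among tables without ties, the worst regret equals $\min\{1,K\sqrt{(1-\tau)/2}\}$ under a Kendall coefficient of at least $\tau$. It equals $\min\{1,K((1-r_{\rm S})/4)^{1/3}\}$ under a Spearman coefficient of at least $r_{\rm S}$.*

**Two centres give the two upper bounds.** We are free to choose $c$ in (4). Part (ii) uses $c=\frac12$ and part (iii) uses $c=\lambda$. Each choice needs one estimate.

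**Lemma 1 (the spread of a task).** *Under the hypothesis of Proposition 1, every task satisfies*
$$\sum_i(p_i-\tfrac12)^2\le\frac K4-\ell(1-\ell),\tag{6}$$
*and, if $K\ge3$,*
$$\rho_1\sum_i(p_i-\lambda)^2\le d+2(1-\ell).\tag{7}$$

Inequality (7) is the main new step. Only an outcome above $\frac34$ can be farther from $\lambda$ than $0$ is. We apply (5) once, to the policies with such outcomes together with the pick and the leader. Since the term $2(1-\ell)$ is linear, it averages to $2(1-R)$. This gives a quantitative form of the harder direction of part (iii).

**Theorem 2 (an explicit bound above the threshold).** *If $K\ge3$ and $0<\rho<\rho_1$, then*
$$V_K(\rho)\le\frac{2\sqrt\rho}{\sqrt\rho+\sqrt{\rho_1}}<1 .$$

For $2/K\le\rho<\rho_1$ we have $B_K=1$, and Viola states no explicit bound below one. For example, Viola's App. C.2 places the worst regret at $K=5$ and $r=.77$ between $.791$ and $1$. Theorem 2 lowers the upper end to $.949$.

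**Averaged scores give the lower bounds.** Call a task *blurred* if its scores equal its outcomes, except that one block of policies all receive the block's mean outcome. On such a task, $d$ denotes $\sum_i(p_i-y_i)^2$. All three tasks of Table 1 are blurred.

**Lemma 2 (mixing two blurred tasks).** *Give weights $w$ and $1-w$, with $w\in[0,1]$, to two blurred tasks that have the same loss $\ell>0$. Let $\mathbb E_w$ be the weighted average and $\mu$ the weighted mean outcome. Then, for every $\rho\in(0,1]$,*
$$V_K(\rho)\ge\ell\,\min\{1,\rho/\rho_0\},\qquad\text{where}\quad\rho_0=\frac{\mathbb E_w\,d}{\mathbb E_w\sum_i(p_i-\mu)^2}.$$

This also explains the constants (3). They make (7) an equality on the two kinds of task in Table 1: those with a single success and those with a single failure. A mixture of the two with mean $\lambda$ therefore has $\rho_0=\rho_1$.

**One triangle gives both rank coefficients.** Suppose neither table has ties. Two cells are *discordant* if the scores and the outcomes order them oppositely. Let $I$ be the number of discordant pairs. Let $W$ be the sum, over those pairs, of the distance between their outcome ranks. The Kendall and Spearman coefficients of the tables are (App. B.1)
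$$1-\frac{4I}{N(N-1)}\qquad\text{and}\qquad1-\frac{12W}{N(N^2-1)}.\tag{8}$$

**Lemma 3 (a triangle of discordant pairs).** *For tables without ties, some integer $M\ge TR$ satisfies*
$$I\ge\sum_{j=1}^Mj,\qquad W\ge\sum_{j=1}^Mj^2 .$$
*Conversely, for every integer $0\le M\le T$, there are tables without ties that give equality in both bounds and have regret arbitrarily close to $M/T$.*

The two sums grow like $M^2/2$ and $M^3/3$. They produce the square root and the cube root in part (iv).

## 4 Related work and limitations

**The original proof.** The only earlier proof of Theorem 1 that we know is in Viola (2026, Apps. A.1, B.1 and B.2). We take from it the constants $\lambda$ and $\rho_1$, the least-squares reading of a correlation, and the extremal examples, some slightly simplified. We also reuse four of its arguments: the MMRV upper bound, the combination of (6) with Jensen's inequality, the use of tasks without loss to absorb rounding, and the averaging over thresholds that opens Lemma 3. Each is proved again below. Table 2 lists what is replaced.

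| step | Viola (2026) | here |
|---|---|---|
| cost of a wrong pick | Moreau's cone decomposition and an isotonic regression | Cauchy–Schwarz |
| above the threshold | a minimisation with three branches, a Lipschitz estimate and a tail bound | the average of (7) |
| at the threshold | minimising a ratio over mixtures | choosing the mean to be $\lambda$ |
| Kendall and Spearman | a double count for Kendall; re-ranking and two rearrangement steps for Spearman | one triangle, counted with and without weights |

*Table 2: The steps that differ between the two proofs.*

**Classical tools.** Inequality (5) is the Laguerre–Samuelson inequality (Samuelson, 1968), applied to the errors. Arnold and Groeneveld (1979) give related distribution-free bounds for order statistics of dependent samples. The expression of Spearman's coefficient through weighted inversions is classical (Durbin and Stuart, 1951). Schreyer et al. (2017, Lemma 3.1) give a continuous form of both formulas in (8).

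**Agreement and selection.** Landesberg (2026) studies language-model judges that correlate well with outcomes but select poorly. Ye and Zhang (2026, Prop. 4.1) show that swapping the two best candidates leaves both rank coefficients near one, whatever the regret. Their example is the case $M=T=1$ of the construction in Lemma 3.

**Limitations.**

- *Where the gain lies.* Part (i) and the last step of the upper bound in part (ii) were already short, and we change them little.
- *Exactness.* Like the original, our proof does not determine $V_K(\rho)$ for every $K$ and $\rho$. Theorem 2 is weaker than $B_K$ for small $\rho$.

**Conclusion.** The worst cases of Theorem 1 can be proved without computing the cheapest evaluator for any given table. It is enough to compare the pick with one group of rivals for Pearson's coefficient, and to sort the wrong picks for the rank coefficients.

## Appendix A. Worst cases from a Pearson correlation

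This appendix proves Proposition 1 and Lemmas 1 and 2. It then deduces Theorem 2 and parts (ii) and (iii) of Theorem 1. We write $x_+=\max\{x,0\}$.

### A.1 The inequalities on one task

**Proof of Proposition 1.** The residual sum of squares of a least-squares fit is $1-\mathrm{corr}^2$ times the sum of squares of $p$ about its mean. The first factor is at most $\rho$, and the second is at most the sum of squares about $c$. This is (4).

The fit has nonnegative slope, so $z_a\ge z_i$ for every $i$. Hence
$$\bar p_H-p_a\le\bar e_H-e_a=\bigl\langle e,\ \tfrac1k\mathbf 1_H-\mathbf 1_{\{a\}}\bigr\rangle .$$
The second vector has squared length $1-1/k$, so Cauchy–Schwarz gives (5). If $\ell>0$, the set $H=\{a,b\}$ gives $\ell/2\le\sqrt{d/2}$, that is, $d\ge\ell^2/2$. ∎

**Proof of Lemma 1.** *Inequality (6).* The left side equals $K/4-\sum_ip_i(1-p_i)$, which settles the case $\ell=0$. Otherwise $a\ne b$. Since $p_b\ge\ell$ and $1-p_a\ge\ell$,
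$$\sum_ip_i(1-p_i)\ge p_b(1-p_b)+p_a(1-p_a)\ge\ell(1-p_b)+\ell p_a=\ell(1-\ell).$$

*Inequality (7): the chord.* Let $g(x)=\rho_1(x-\lambda)^2$. From (3),
$$g(0)=\frac{K-1}{2K^2},\qquad g(1)=g(0)+\frac1{2K},\qquad \frac38<\lambda<\frac12 .\tag{9}$$
The bounds on $\lambda$ hold because $25n^2-9m^2=7K-16>0$ and $n<m$. Thus $g\le g(0)$ on $[0,\frac34]$. On $[\frac34,1]$, the convex function $g$ lies below its chord. Together these give
$$g(x)\le g(0)+\frac{(4x-3)_+}{2K}\qquad(0\le x\le1).$$
Sum over the policies, and bound the leader's term $(4p_b-3)_+$ by $1$:
$$\sum_ig(p_i)\le\frac12+\frac Q{2K},\qquad\text{where}\quad Q=\sum_{i\ne b}(4p_i-3)_+\ge0 .$$

*Inequality (7): the group of rivals.* Let $H=\{a,b\}\cup\{i:p_i>\frac34\}$ and $k=|H|\le K$. The terms of $Q$ outside $H$ vanish. In $H\setminus\{b\}$, taking the positive part can change only the pick's term, and by at most $3$. So
$$Q\le3+\sum_{i\in H\setminus\{b\}}(4p_i-3)=4k\bar p_H-3k+6-4p_b .$$
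By (5) and the arithmetic–geometric mean inequality, $2\bar p_H\le2p_a+d+1-1/k$. Therefore
$$\sum_ig(p_i)\le\frac12+\frac Q{2k}\le2\bar p_H-1+\frac{3-2p_b}k\le d+2p_a+\frac{2(1-p_b)}k\le d+2(1-\ell).\qquad∎$$

### A.2 Mixing two blurred tasks

**Proof of Lemma 2.** On a blurred task, and on a task with $y=p$, the vector $p-y$ is orthogonal to $\mathbf 1$ and to $y$. So for every $c$,
$$\sum_i(p_i-c)(y_i-c)=\sum_i(y_i-c)^2=\sum_i(p_i-c)^2-d.\tag{10}$$
In a table made of such tasks, $p$ and $y$ have the same mean $\bar p$. By (10), their correlation is $\bigl(1-\mathbb E\,d/\mathbb E\sum_i(p_i-\bar p)^2\bigr)^{1/2}$ whenever the ratio is below $1$.

Fix a rational $\alpha$ with $0<\alpha<\min\{1,\rho/\rho_0\}$. As $\rho_0$ is continuous in $w$, we may move $w$ to a rational value and keep $\alpha\rho_0<\rho$. Build a table from copies of the two tasks in proportions $w$ and $1-w$. Keep the blurred scores on a share $\alpha$ of the copies of each, and set $y=p$ on the rest. The regret is $\alpha\ell$, and the correlation is $\sqrt{1-\alpha\rho_0}>r$. Taking the supremum over $\alpha$ proves the lemma. ∎

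### A.3 Proofs of Theorem 2 and of Theorem 1(ii) and (iii)

**Proof of Theorem 2.** Use (4) with $c=\lambda$, and then (7):
$$\frac{\rho_1}\rho\,\mathbb E\,d\le\mathbb E\,d+2(1-R).$$
Now $\rho_1/\rho>1$ and $\mathbb E\,d\ge\mathbb E\,\ell^2/2\ge R^2/2$. Hence $(\rho_1/\rho-1)R^2\le4(1-R)$, that is, $(\rho_1/\rho)R^2\le(2-R)^2$. Take square roots and solve for $R$. ∎

Below, a blurred task is written as its list of outcomes, with the averaged block in square brackets. In each example the second policy is picked.

**Proof of Theorem 1(ii).** *Upper bound.* Combine $d\ge\ell^2/2$, (4) at $c=\frac12$, and (6). This gives $\mathbb E[\ell^2+2\rho\,\ell(1-\ell)]\le s^2$. By Jensen's inequality, $q(R)\le\mathbb E\,q(\ell)\le s^2$, so $R\le B_K$. Also $B_K\le s$, because $q(x)\ge x^2$ on $[0,1]$.

*Lower bound for $K=2,3$.* For $0<\ell\le2-K/2$, take the tasks
$$([1,1-\ell],0)\qquad\text{and}\qquad([\ell,0],0),$$
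omitting the last entry if $K=2$. Their sums $2-\ell$ and $\ell$ enclose $K/2$, so some weight gives $\mu=\frac12$. Both tasks have loss $\ell$, error $d=\ell^2/2$, and equality in (6). Thus
$$\rho_0=\frac{\ell^2/2}{K/4-\ell(1-\ell)} .$$
For $\rho\le\frac12$, the condition $\rho_0\le\rho$ reads $q(\ell)\le s^2$. So Lemma 2 with $\ell=B_K$ gives $V_K\ge B_K$, provided that $B_K\le2-K/2$. This proviso is automatic for $K=2$. It holds for $K=3$ and $\rho\le\frac14$, since then $q(\frac12)=\frac14+\frac\rho2\ge s^2$. For $K=2$ and $\rho>\frac12$, take $\ell=1$ instead. Then $\rho_0=1$, and Lemma 2 gives $V_2\ge\rho=B_2$.

*Lower bound for $K\ge4$.* For $0<\ell\le1$ and $h=1-\ell/2$, take
$$([1,1-\ell],0,\dots,0)\qquad\text{and}\qquad([1,1-\ell],h,\dots,h).$$
Both tasks have loss $\ell$ and error $d=\ell^2/2$, and every score is $0$ or $h$. The share of scores equal to $h$ is $2/K\le\frac12$ on the first task and $1$ on the second. Choose the weight that makes this share $\frac12$. Then $\mu=h/2$, and (10) gives
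$$\rho_0=\frac{\ell^2/2}{\ell^2/2+Kh^2/4}.$$
The condition $\rho_0\le\rho$ reads $r\ell\le sh$, that is, $\ell\le\underline B_K$. Lemma 2 gives $V_K\ge\min\{1,\underline B_K\}$.

*First order.* For $K\ge4$ and $r$ near $1$, we now have $\underline B_K\le B_K\le s$. Since $\underline B_K/s=2/(2r+s)\to1$, also $\underline B_K/B_K\to1$. ∎

**Proof of Theorem 1(iii).** From $m+n<(\sqrt2+1)\sqrt K$ we get $\rho_1<(3+2\sqrt2)/(2K)<2.92/K<1$. If $r_{\rm vac}<r<1$, Theorem 2 gives a worst regret below $1$. If $r=1$, Proposition 1 gives regret $0$.

For the converse, take the tasks
$$([1,0],0,\dots,0)\qquad\text{and}\qquad([1,0,1,\dots,1]).$$
Both have loss $1$, and their errors are $d=\frac12$ and $d=\frac{K-1}K$. By (9), a task with $j$ ones and $K-j$ zeros has $\sum_ig(p_i)=\frac{K-1+j}{2K}$. Putting $j=1$ and $j=K-1$ shows that $d=\rho_1\sum_i(p_i-\lambda)^2$ on both tasks. Their means $1/K$ and $1-1/K$ enclose $\lambda$, again by (9). So some weight gives $\mu=\lambda$, and then $\rho_0=\rho_1$. By Lemma 2, the worst regret is $1$ at $r=r_{\rm vac}$, and hence at every smaller $r$. ∎

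**Further estimates.** Viola's App. B.1 records several refinements that Theorem 1 does not need. They follow from the same formulas.

- If $s<1$, then $B_K^2<q(B_K)\le s^2$, so $B_K<s$. In particular, $V_2(\rho)<1$ for $\rho<1$.
- Expanding the closed forms at $\rho=0$ gives $B_K=s-\rho+O(\rho^{3/2})$ and $\underline B_K=s-K\rho/4+O(\rho^{3/2})$.
- For $K\ge3$, (9) gives $\rho_1(1-2\lambda)=1/(2K)$ and $0<1-2\lambda<\frac14$, so $\rho_1>2/K$.
- Since $m\ge\sqrt2\,n$, we have $2K^2\rho_1=3K-2+2mn\ge(3+2\sqrt2)K-(2+2\sqrt2)$.

## Appendix B. Worst cases from a rank statistic

### B.1 Kendall and Spearman: proof of Theorem 1(iv)

Let $P(u)$ and $Y(u)$ be the ranks of cell $u$ in increasing order of outcome and of score.

**Proof of (8).** The first formula is the definition of Kendall's coefficient. Spearman's coefficient is $1-6\sum_u(P(u)-Y(u))^2/(N(N^2-1))$. A rank is one plus the number of lower cells. So each discordant pair contributes $+1$ to $P-Y$ at its cell of higher outcome and $-1$ at its other cell. The remaining pairs contribute nothing. As $\sum P^2=\sum Y^2$,
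$$\sum(P-Y)^2=2\sum P\,(P-Y)=2W.\qquad∎$$

**Proof of Lemma 3.** *The triangle.* The number of tasks with $p_a<\theta\le p_b$ has integral $TR$ over $\theta\in[0,1]$. Fix a $\theta$ at which this number, $M$, is at least $TR$. Label the picked cells of these tasks $a_1,\dots,a_M$ in increasing order of score, and let $b_1,\dots,b_M$ be the cells of their leaders. For $j\le i$,
$$y(b_j)<y(a_j)\le y(a_i)\qquad\text{and}\qquad p(a_i)<\theta\le p(b_j).$$
So every pair $(a_i,b_j)$ with $j\le i$ is discordant, which proves the bound on $I$.

*Its weight.* Let $\omega$ be $\frac12$ plus the number of cells with outcome below $\theta$. The rank distance of $(a_i,b_j)$ splits as $(P(b_j)-\omega)+(\omega-P(a_i))$. Any $k$ distinct ranks on one side of $\omega$ have total distance from $\omega$ at least $\frac12+\frac32+\dots+(k-\frac12)=k^2/2$. In the triangle, $a_i$ is paired with $i$ leaders, and $b_j$ with $M-j+1$ picks. Hence
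$$W\ge\sum_{i=1}^M\frac{i^2}2+\sum_{j=1}^M\frac{(M-j+1)^2}2=\sum_{j=1}^Mj^2 .$$

*Equality.* Choose two cells $a_j,b_j$ in each of $M$ tasks. Put all other cells at the bottom of both rankings, in a common order. Order the chosen cells as follows:
$$\text{outcomes: }\ a_1<\dots<a_M<b_1<\dots<b_M,\qquad\text{scores: }\ b_1<a_1<b_2<a_2<\dots<b_M<a_M .$$
The discordant pairs are exactly those of the triangle. The partners of each cell occupy the ranks nearest to the cut between $a_M$ and $b_1$, so both bounds are equalities. The $j$th chosen task has pick $a_j$ and leader $b_j$, and the other tasks lose nothing. Take the outcomes of the $b_j$ close to $1$ and all other outcomes close to $0$. The regret is then close to $M/T$. ∎

**Proof of Theorem 1(iv).** Lemma 3 gives $I\ge M^2/2$ and $W\ge M^3/3$, with $M/N\ge R/K$. By (8), the two hypotheses imply, respectively,
$$1-\tau\ge2(R/K)^2\qquad\text{and}\qquad1-r_{\rm S}\ge4(R/K)^3 .$$
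With $R\le1$, these are the upper bounds.

A claimed value of $0$ is attained by $y=p$. Otherwise fix a rational $\alpha>0$ strictly below the claimed value. Use the equality tables of Lemma 3 with $M=\alpha T$, and let $T\to\infty$ through multiples of the denominator of $\alpha$. The coefficients (8) tend to $1-2(\alpha/K)^2$ and $1-4(\alpha/K)^3$. So the relevant coefficient eventually exceeds $\tau$, respectively $r_{\rm S}$, while the regret is arbitrarily close to $\alpha$. Let $\alpha$ increase to the claimed value. ∎

### B.2 The MMRV: proof of Theorem 1(i)

On a task with $\ell>0$, we have $p_b>p_a$ and $y_b\le y_a$. So the leader's term in (1) is at least $\ell$. If the top score is unique, then $y_a>y_b$, and the pick's term is at least $\ell$ too. Averaging gives $R\le Kv$, respectively $R\le Kv/2$, and always $R\le1$.

For equality, take a single task with outcomes $(\ell,0,\dots,0)$. The scores $(1,1,0,\dots,0)$ give regret $\ell$ and an MMRV of $\ell/K$. The scores $(1,2,0,\dots,0)$ have a unique top, and give regret $\ell$ and an MMRV of $2\ell/K$. Choose $\ell=\min\{1,Kv\}$, respectively $\ell=\min\{1,Kv/2\}$. ∎
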